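\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\mm}{{\bm{m}}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{A Short Proof of Adaptive Feature Learning\\ in Single- and Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature learning is hard to analyze when the features and the output coefficients are trained together on noisy data.
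Li and Lin (2025) showed that such training drives the feature error measure of a Gaussian multi-index model down to a near-optimal level.
We give a short, self-contained proof of their theorem.
Writing the link function as a spherical average of ridge functions, we reduce the matrix dynamics to a scalar differential inequality for the least singular value of the overlap, and we control the noise by a net argument.
The same proof covers their single-index and population results.
It also lowers the sample size needed in the multi-index model from $d^{2m_0+1+s}$ to $d^{2m_0+s}$, where $d$ is the dimension, $m_0$ is the information exponent and $s>0$ is arbitrary.
\end{abstract}

\section{Introduction}

A neural network changes its representation of the data during training, and one would like to prove that this change helps.
Gaussian index models are a standard setting for the question.
The target depends on a few unknown directions, so learning features means finding a subspace.
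For gradient methods, the difficulty of this task is governed by the first nonconstant Hermite component of the link function \citep{DH18,BGJ21}.

One line of work studies gradient flow on the population loss.
\citet{BBP23} treat multi-index models in which the link function is either known or fitted infinitely faster than the subspace.
\citet{PS25} train the link function and the direction at the same speed in the single-index model.

A second line of work allows noisy observations.
\citet{BGP24} study Langevin dynamics on the Stiefel manifold for spiked matrices and tensors, where there is no link function to learn.
Recent guarantees for index models also cover other procedures, such as gradient outer products of a kernel estimator \citep{ZDDF26} and mean-field Langevin dynamics \citep{SWLS26}.

\citet{LL25} deal with noise, a matrix of directions and a simultaneously trained link function all at once.
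Their proof differentiates a singular value decomposition, smooths the least singular value, and estimates several Gaussian processes on the Stiefel manifold.
This raises a question: can the whole trajectory be controlled by one scalar inequality instead?

\subsection{Adaptive Feature Program}

We recall the framework of \citet{LL25}.
The predictor is $f(x)=\ang{\bm\beta,\Phi_W(x)}$, where both the coefficient $\bm\beta$ and the parameter $W$ of the feature map follow gradient flow.
The target $f^*$ is observed through a Gaussian sequence model, which in the Hermite basis reads
\[
  z_\mm=f^*_\mm+\varepsilon_\mm,\qquad f^*_\mm=\ang{f^*,H_\mm},\qquad
  \varepsilon_\mm\overset{\text{i.i.d.}}{\sim}N(0,1/n),\qquad \mm\in\N^d .
\]
The sequence loss is $\frac12\sum_\mm(f_\mm-z_\mm)^2$.
We discard its infinite constant term and write
\[
  \bar\caL_n(f)=\tfrac12\|f\|^2-\sum_{k\ge0}\sum_{|\mm|=k}f_\mm z_\mm .
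\]
Setting every $\varepsilon_\mm$ to zero gives the population loss, up to a constant.

\subsection{Feature Error Measure}

Let $\Phi=(\lambda_j^{1/2}\varphi_j)_j$ with $(\varphi_j)_j$ orthonormal.
Its \emph{feature error measure} at truncation level $\delta>0$ and noise level $\epsilon^2>0$ is
\begin{equation}\label{eq:fem}
  \caE(\delta,\epsilon^2;\Phi,f^*)
  =\Big(\|f^*\|^2-\sum_j\ang{f^*,\varphi_j}^2\Big)
  +\sum_{\lambda_j<\delta}\ang{f^*,\varphi_j}^2
  +\epsilon^2\,\#\{j:\lambda_j\ge\delta\}.
\end{equation}
The three terms are the projection error, the bias and the variance.
The infimum over $\delta$ is denoted by $\caE^*(\epsilon^2;\Phi,f^*)$.

\subsection{Goal of the Paper}

Our goal is a simpler proof of the multi-index theorem under noisy observations, Theorem~2.8 of \citet{LL25}.
We take it as their main theorem, since it concludes their study of sequence models and has the longest proof.
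Theorem~\ref{thm:seq} below gives all of its conclusions under a weaker sample size condition.
Their other results on index models (Theorems~2.4, 2.5, 2.7 and Corollary~2.6) follow from the same argument.
Their results on diagonal features concern different dynamics and are not discussed here.

No result of \citet{LL25} is used in the proof.
Beyond basic analysis and probability, we need only Bernstein's inequality for trigonometric polynomials and the usual bound on the size of a net of the sphere.

\subsection{Notation}

We write $\gamma_d=N(0,I_d)$, $H_k$ for the orthonormal Hermite polynomials, and $H_\mm(x)=\prod_iH_{m_i}(x_i)$, of degree $|\mm|=\sum_im_i$.
Functions carry the Gaussian $L^2$ norm, vectors the Euclidean norm $|\cdot|$, and matrices the operator norm.
The Stiefel manifold $\St(d,p)=\{W\in\R^{d\times p}:W^\top W=I_p\}$ has the metric induced by $\R^{d\times p}$.
Constants, including those in $\lesssim$ and $\asymp$, may depend on $p$, $g^*$, $\gamma$ and the constants in the hypotheses, but not on $d,n,t,\delta,\epsilon$.

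\section{Directional Adaptive Feature Models}

Let $f^*(x)=g^*(W_*^\top x)$ with $W_*\in\St(d,p)$ and $g^*=\sum_{\mm\in\N^p}g^*_\mm H_\mm\in L^2(\gamma_p)$.
Fix $\gamma>0$ and consider the feature map
\[
  \Phi_W(x)=\big(\lambda_{|\mm|}^{1/2}H_\mm(W^\top x)\big)_{\mm\in\N^p},\qquad \lambda_k=e^{-\gamma k},\qquad W\in\St(d,p).
\]
With $\bm\beta$ restricted to a closed subspace $\caG\subseteq\ell^2(\N^p)$, the training dynamics are
\begin{equation}\label{eq:flow}
  \left\{
  \begin{aligned}
    \dot{\bm\beta}&=-\nabla^{\caG}_{\bm\beta}\bar\caL_n, & \bm\beta(0)&=\bm0,\\
    \dot W&=-\nabla^{\St(d,p)}_W\bar\caL_n, & W(0)&\sim\mathrm{Unif}(\St(d,p)).
  \end{aligned}
  \right.
\end{equation}
The first assumption describes the two models of \citet{LL25}.

\begin{assumption}\label{as:model}
  The integer $p$ and the function $g^*$ are fixed, and one of the following holds.
  \begin{itemize}
    \item[(M)] \emph{Multi-index model.} The function $g^*$ is invariant under $O(p)$, and $\caG$ consists of those $\bm\beta$ for which $\sum_\mm\lambda_{|\mm|}^{1/2}\beta_\mm H_\mm$ is invariant under $O(p)$.
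    \item[(S)] \emph{Single-index model.} We have $p=1$ and $\caG=\ell^2(\N)$.
  \end{itemize}
\end{assumption}

\begin{assumption}\label{as:exp}
  The function $g^*$ is nonconstant, with information exponent $m_0=\min\{|\mm|\ge1:g^*_\mm\ne0\}$.
\end{assumption}

\begin{assumption}\label{as:decay}
  For some $\alpha>0$, we have $|g^*_\mm|\lesssim|\mm|^{-(\alpha+p)/2}$ whenever $\mm\neq\bm0$.
\end{assumption}

We write $W$ in place of $(\Phi_W,f^*)$ in the feature error measure, and denote the excess error by
\[
  \Delta(W)=\caE^*(\epsilon^2;W)-\caE^*(\epsilon^2;W_*).
\]
Below, $\epsilon_0>0$ is a constant depending only on $g^*$.
We begin with the noiseless case.

\begin{theorem}[Population Dynamics]\label{thm:pop}
  Run \eqref{eq:flow} with the population loss, under Assumptions~\ref{as:model} and~\ref{as:exp}.
  Almost surely, $\caE(\delta,\epsilon^2;W(t))$ and $\caE^*(\epsilon^2;W(t))$ are nonincreasing in $t$ for all $\delta,\epsilon>0$.
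  With probability at least $0.99-Ce^{-d}$, we have $\Delta(W(0))\asymp1$ for $\epsilon\le\epsilon_0$ and, under Assumption~\ref{as:decay}, there is $T_1\lesssim\log d+d^{m_0-1}$ such that
  \[
    \Delta(W(T_1+t))\lesssim e^{-ct}\qquad\text{for all } t\ge0,\ \epsilon>0 .
  \]
\end{theorem}

The main result concerns noisy observations.

\begin{theorem}[Sequence Model]\label{thm:seq}
  Run \eqref{eq:flow} under Assumptions~\ref{as:model}--\ref{as:decay}, with $n\gtrsim d^{2m_0+s}$ for some $s>0$.
  With probability at least $0.99-Ce^{-d}$, there are times $1<T_1<T_2$ with
  \[
    T_1\lesssim\log d+d^{m_0-1},\qquad T_2-T_1\lesssim\log n,
  \]
  such that the following hold for every $\epsilon>0$.
  \begin{itemize}
    \item[(i)] $\caE^*(\epsilon^2;W(0))\ge\caE^*(\epsilon^2;W(T_1))\asymp1$. If $\epsilon\le\epsilon_0$, then also $\Delta(W(T_1))\asymp1$.
    \item[(ii)] $\Delta(W(T_1+t))\lesssim e^{-ct}$ for $0\le t\le T_2-T_1$.
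    \item[(iii)] $\Delta(W(T_2))\lesssim(d/n)^{\min(\alpha,1)}(\log n)^{4p+9}$.
    \item[(iv)] In case \textup{(S)}, $\caE(\delta,\epsilon^2;W(t))$ is nonincreasing on $[1,T_2]$ for every $\delta>0$.
  \end{itemize}
\end{theorem}

\begin{corollary}\label{cor:total}
  On the event of Theorem~\ref{thm:seq},
  \[
    \caE^*(n^{-1};W(T_2))\lesssim(d/n)^{\min(\alpha,1)}(\log n)^{4p+9}+n^{-\alpha/(\alpha+p)} .
  \]
\end{corollary}

The proofs are given in Appendix~\ref{app}.

\paragraph{Recovering the Original Statements}
In case (M), parts (i)--(iii) give Theorem~2.8 of \citet{LL25}, which requires $n\gtrsim d^{2m_0+1+s}$.
Those authors attribute the extra factor $d$ to their method, and it is indeed unnecessary.
Their final bound displays factors of $p$, which are constants because they too fix $p$.
Their proof takes $m_0>0$, as we do; our definition also allows $g^*$ to have a nonzero mean.

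In case (S), we obtain their Theorem~2.5 with $T_0=1$, and their Corollary~2.6.
Theorem~\ref{thm:pop} gives their Theorems~2.4 and~2.7.
The condition $\epsilon\le\epsilon_0$ concerns only the claims $\Delta\asymp1$, which do not occur in their Theorem~2.8.
It is implicit wherever they do occur, since $\Delta\equiv0$ when $\epsilon\ge\|f^*\|$.

\paragraph{Proof Idea}
A radial Hermite polynomial is a spherical average of ridge Hermite polynomials.
Hence the signal in degree $k$ is $\E|W^\top W_*u|^k$ for a random unit vector $u$, and the noise is an average of values of one random polynomial.

We follow only the least singular value $\rho$ of $W^\top W_*$.
It is Lipschitz in time, and its derivative can be read off from any minimizing vector.
Since we bound the gradient of the noise in operator norm, the choice of this vector does not matter, and no smoothing is needed.

The remaining difficulty is that the learned link function lags behind the subspace: its coefficients are moving averages of the past signal.
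We resolve this with an \emph{upper} bound on the speed, $\dot\rho\lesssim\rho$.
It makes the recent past comparable to the present, so that for $t\ge1$
\[
  \dot\rho\ge c\rho^{2m_0-1}(1-\rho^2)-\eta\sqrt{1-\rho^2},\qquad \eta=\sqrt{d/n}\,\mathrm{polylog}(n).
\]
The sample size, the escape time, the exponential phase and the final accuracy all follow from this inequality.

\paragraph{Comparison with the Literature}
We know of no proof of the multi-index theorem other than that of \citet{LL25}.
The two arguments compare as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.14\textwidth}p{0.45\textwidth}p{0.30\textwidth}}
  \hline
  Step & \citet{LL25} & This paper\\
  \hline
  Radial basis & Explicit multi-index coefficients and a calculus of averaging operators & One spherical average\\
  Alignment & Derivative of the SVD, a soft minimum for escape, a trace for convergence & The least singular value\\
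  Noise & Covariances of three families of processes, a second-order Stein identity, and chaining & One polynomial per degree and a net\\
  Lag of the link & Alternating stopping times on $O(\log d)$ dyadic scales & The bound $\dot\rho\lesssim\rho$\\
  \hline
\end{tabular}
\end{center}

Several ingredients come from earlier work.
From \citet{LL25} we keep the reduction to one coefficient per degree, the damping of high degrees by $\min(1,\lambda_kt)$, and the series estimate that turns alignment into feature error.
The singular values of the overlap are the summary statistics of \citet{BBP23}, who treat known radial links in their Section~4.2.
\citet{BGP24} follow the least eigenvalue of the overlap Gram matrix for subspace recovery.
The effective drift $\rho^{2m_0-1}$ appears in \citet{PS25} and \citet{LL25}.

The tools are classical.
The spherical average is a form of Uspensky's relation between Laguerre and Hermite polynomials \citep[Section~5.6]{Sze75}.
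Differentiating a minimum at a minimizer is the envelope argument \citep{Dan66}.
Our gradient bound for homogeneous polynomials is a weak form of the inequality of \citet{Kel28}, and combining Bernstein's inequality with tail bounds goes back to \citet{SZ54}.

\section{Conclusion}

For single-index links and radial multi-index links, the joint training of features and coefficients is controlled by one scalar differential inequality.
This gives a common proof for both models, with or without noise, and the same sample size condition for both.

\paragraph{Future Directions}
We have not tried to optimize the exponent $2m_0$: our noise estimate ignores the fact that the learned coefficients are small during the escape.
Multi-index links without rotational symmetry would need a further idea, since the drift of the least singular value is then no longer visibly a sum of nonnegative terms.

\appendix

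\section{Proof for the index models}\label{app}

Throughout, we write
\[
  M=W_*^\top WW^\top W_*,\qquad \rho=\min_{|v|=1}|W^\top W_*v|,\qquad\text{so that}\qquad \rho^2I_p\preceq M\preceq I_p .
\]
Statements with probability $0.99-Ce^{-d}$ need only be proved for large $d$, since $C$ can be enlarged.

\subsection{Preliminaries}

Take $y=tw$ with $|w|=1$ in the generating function $e^{\ang{y,x}-|y|^2/2}=\sum_\mm y^\mm H_\mm(x)/\sqrt{\mm!}$.
Comparing powers of $t$ gives
\begin{equation}\label{eq:ridge}
  H_k(\ang{w,x})=\sum_{|\mm|=k}\binom{k}{\mm}^{1/2}w^\mm H_\mm(x),\qquad \binom{k}{\mm}=\frac{k!}{\mm!}.
\end{equation}
By the multinomial theorem, it follows that for unit vectors $w,w'$,
\begin{equation}\label{eq:inner}
  \big\langle H_k(\ang{w,\cdot}),H_l(\ang{w',\cdot})\big\rangle=\bm1\{k=l\}\,\ang{w,w'}^k .
\end{equation}

In case (M), let $u,u'$ be independent and uniform on the unit sphere of $\R^p$, and let the degree $k$ range over the even nonnegative integers.
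In case (S), let $u=u'=1$ and let $k$ range over all nonnegative integers.
The symbol $\E$ averages over $u,u'$ only.
Put $c_k=(\E u_1^k)^{-1/2}$.
In case (M), $\E u_1^k$ is a constant multiple of $\Gamma(\frac{k+1}2)/\Gamma(\frac{k+p}2)$, so in both cases $c_k\lesssim k^{(p-1)/4}$ for $k\ge1$.
Moreover,
\begin{equation}\label{eq:average}
  c_k^2\,\E\ang{y,u'}^k=|y|^k
\end{equation}
for all $y\in\R^p$ in case (M), by rotation invariance, and for $y\ge0$ in case (S).

In case (S) we may assume $W(0)^\top W_*\ge0$, because replacing $(W_*,g^*)$ by $(-W_*,g^*(-\,\cdot))$ changes neither $f^*$ nor the feature errors.
We shall only follow the flow while $\rho>0$, so this sign persists.

\begin{lemma}\label{lem:basis}
  For $W\in\St(d,p)$, the functions $\psi_k(W)=c_k\,\E H_k(\ang{Wu,\cdot})$ are orthonormal.
  There are orthonormal coordinates $(b_k)$ on $\caG$, and numbers $a_k$ with $a_k^2=\sum_{|\mm|=k}(g^*_\mm)^2$, such that
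  \[
    f=\sum_k\lambda_k^{1/2}b_k\psi_k(W),\qquad f^*=\sum_ka_k\psi_k(W_*).
  \]
  Furthermore, with $W^\top W_*\ge0$ in case \textup{(S)},
  \begin{equation}\label{eq:phi}
    \phi_k(W):=\ang{\psi_k(W),\psi_k(W_*)}=\E r^k,\qquad r:=|W^\top W_*u|\in[\rho,1].
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{eq:inner}, $\ang{\psi_k(W),\psi_l(W')}=\bm1\{k=l\}\,c_k^2\,\E\ang{W^\top W'u,u'}^k$.
  With \eqref{eq:average}, this proves orthonormality and \eqref{eq:phi}.

  We have $\psi_k(W)(x)=\bar H_k(W^\top x)$, where $\bar H_k=c_k\,\E H_k(\ang{u,\cdot})$ is a unit vector in the span of $\{H_\mm:|\mm|=k\}\subset L^2(\gamma_p)$.
  In case (S), $\bar H_k=H_k$ and we are done.
  In case (M), $\bar H_k(y)$ is an invariant polynomial of degree exactly $k$, hence a polynomial of degree $k/2$ in $|y|^2$.
  So the $\bar H_k$ span all invariant polynomials.
  These are dense among invariant functions, as one sees by averaging a polynomial approximation over $O(p)$.
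  Thus $g^*=\sum_ka_k\bar H_k$.
  Since the weights are constant within each degree, the Hermite coefficient vectors of the $\bar H_k$ form an orthonormal basis of $\caG$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
  Almost surely, $\rho(0)>0$.
  With probability at least $0.99$,
  \[
    cd^{-1/2}\le\rho(0)\le\|W(0)^\top W_*\|\le Cd^{-1/2}.
  \]
\end{lemma}

\begin{proof}
  Write $W(0)=G(G^\top G)^{-1/2}$ for a standard Gaussian $d\times p$ matrix $G$.
  Then $\rho(0)\ge\sigma_{\min}(G^\top W_*)/\|G\|_F$.
  The matrix $G^\top W_*$ is standard Gaussian of size $p\times p$, so its least singular value is almost surely positive and has a law independent of $d$.
  The squared Frobenius norms $\|G\|_F^2$ and $\|W(0)^\top W_*\|_F^2$ have means $dp$ and $p^2/d$.
  Markov's inequality finishes the proof.
\end{proof}

\subsection{The Feature Error Measure}

\begin{lemma}\label{lem:fem}
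  For all $W\in\St(d,p)$ and $\delta,\epsilon>0$,
  \begin{equation}\label{eq:femM}
    \caE(\delta,\epsilon^2;W)=\caE(\delta,\epsilon^2;W_*)+\sum_{k:\lambda_k\ge\delta}a_k^2\big(1-\E|Mu|^k\big).
  \end{equation}
  Moreover:
  \begin{itemize}
    \item[(a)] If $\rho\le1/2$, then $\caE^*(\epsilon^2;W)\asymp1$, and $\Delta(W)\asymp1$ for $\epsilon\le\epsilon_0$.
    \item[(b)] Under Assumption~\ref{as:decay}, if $1-\rho^2\le x$ with $x\in(0,1]$, then $\Delta(W)\lesssim x^{\min(\alpha,1)}\log(e/x)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Apply \eqref{eq:ridge} in an orthonormal basis of $\R^d$ that extends the columns of $W$.
  For $\mm\in\N^p$ with $|\mm|=k$, it gives $\ang{f^*,H_\mm(W^\top\cdot)}=a_kc_k\binom k\mm^{1/2}\E(W^\top W_*u)^\mm$.
  By the multinomial theorem and \eqref{eq:average},
  \[
    \sum_{|\mm|=k}\ang{f^*,H_\mm(W^\top\cdot)}^2=a_k^2c_k^2\,\E\ang{Mu,u'}^k=a_k^2\,\E|Mu|^k .
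  \]
  Substituting in \eqref{eq:fem} proves \eqref{eq:femM}, and shows that the projection error is $\sum_ka_k^2(1-\E|Mu|^k)$.

  (a) If $\rho\le1/2$, then $(\E|Mu|^{m_0})^2\le\E|Mu|^2=\operatorname{tr}(M^2)/p\le1-\frac{15}{16p}$.
  As $a_{m_0}\neq0$, the projection error, and hence $\caE^*(\epsilon^2;W)$, is bounded below by a positive constant.
  Taking $\delta>1$ gives $\caE^*(\epsilon^2;W)\le\|g^*\|^2$.
  Taking $\delta=\lambda_K$ gives
  \begin{equation}\label{eq:oracle}
    \caE^*(\epsilon^2;W_*)\le\epsilon^2(K+1)^p+\sum_{k>K}a_k^2\qquad\text{for every } K\in\N .
  \end{equation}
  So $\caE^*(\epsilon^2;W_*)\to0$ as $\epsilon\to0$, and the claim on $\Delta$ follows.

  (b) There are $O(k^{p-1})$ multi-indices of degree $k$, so $a_k^2\lesssim k^{-1-\alpha}$.
  Also $1-\E|Mu|^k\le1-\rho^{2k}\le\min(1,kx)$.
  By \eqref{eq:femM},
  \[
    \Delta(W)\lesssim x\sum_{1\le k\le1/x}k^{-\alpha}+\sum_{k>1/x}k^{-1-\alpha}\lesssim x^{\min(\alpha,1)}\log(e/x).\qedhere
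  \]
\end{proof}

\subsection{Bounding the perturbation terms}

By \eqref{eq:ridge}, the noise in the direction $\psi_k(W)$ is
\begin{equation}\label{eq:noise}
  e_k(W):=\sum_{\mm}\varepsilon_\mm\ang{\psi_k(W),H_\mm}=c_k\,\E\,\xi_k(Wu),\qquad
  \xi_k(w):=\sum_{|\mm|=k}\binom k\mm^{1/2}\varepsilon_\mm w^\mm .
\end{equation}
We extend $\phi_k$ and $e_k$ to a neighbourhood of the Stiefel manifold by the expressions $\E r^k$ and $c_k\,\E\,\xi_k(Wu)$, and write $\nabla$ for the Euclidean gradient.

\begin{lemma}\label{lem:noise}
  With probability at least $1-Ce^{-d}$, for all $k\ge1$ and $W\in\St(d,p)$,
  \[
    |e_k(W)|+\|\nabla e_k(W)\|\le\eta_k:=Ck^{p+1}\sqrt{d/n}.
  \]
\end{lemma}

\begin{proof}
  Let $S_k=\max_{|w|=1}|\xi_k(w)|$.
  Bernstein's inequality states that a trigonometric polynomial $P$ of degree at most $k$ satisfies $\sup|P'|\le k\sup|P|$ \citep[p.~5]{Sze75}.
  Applied on great circles, it bounds the tangential gradient of $\xi_k$ on the sphere by $kS_k$.
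  By homogeneity, the radial derivative there is $k\xi_k$, and so $|\nabla\xi_k|\le2kS_k$ on the whole unit ball.

  Consequently, $S_k$ is at most twice the maximum of $|\xi_k|$ over a $\frac1{4k}$-net of the sphere.
  There is such a net with at most $(1+8k)^d\le e^{3kd}$ points \citep[Corollary~4.2.13]{Ver18}.
  At each of them $\xi_k\sim N(0,1/n)$, so
  \[
    \mathbb P\big(S_k>6\sqrt{kd/n}\big)\le2e^{3kd}e^{-9kd/2}=2e^{-3kd/2}.
  \]
  Sum over $k\ge1$, and use \eqref{eq:noise}, $\nabla e_k(W)=c_k\,\E[\nabla\xi_k(Wu)u^\top]$ and $c_k\lesssim k^{(p-1)/4}$.
\end{proof}

In the sequence model, we work from now on in the intersection of the events of Lemmas~\ref{lem:init} and~\ref{lem:noise}.
The rest of the argument is deterministic.

\subsection{Computing the Dynamics}

Put $h_k=\lambda_k^{1/2}b_k$.
By Lemma~\ref{lem:basis},
\[
  \bar\caL_n=\sum_k\Big(\tfrac12h_k^2-h_k\big(a_k\phi_k(W)+e_k(W)\big)\Big).
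\]
The first two derivatives of $\phi_k$ and $e_k$ grow at most polynomially in $k$ (for $e_k$, apply the preceding gradient bound twice), whereas $\lambda_k$ decays exponentially.
So the vector field in $(b,W)$ is Lipschitz on bounded sets and grows at most linearly in $b$, and \eqref{eq:flow} has a unique global $C^1$ solution.
The term $k=0$ does not depend on $W$, and all sums below are over $k\ge1$.

\paragraph{The dynamics of $h_k$.}
We have $\dot h_k=\lambda_k(a_k\phi_k+e_k-h_k)$ and $h_k(0)=0$.
Therefore
\begin{equation}\label{eq:h}
  h_k=a_k\bar\phi_k+\bar e_k,\qquad
  \bar\phi_k(t):=\int_0^t\lambda_ke^{-\lambda_k(t-\tau)}\phi_k(W(\tau))\,d\tau,
\end{equation}
where $\bar e_k$ is the same average of $e_k$.
The kernel has mass $1-e^{-\lambda_kt}$, so for $t\le n$,
\begin{equation}\label{eq:mass}
  0\le\bar\phi_k\le\theta_k,\qquad|\bar e_k|\le\theta_k\eta_k,\qquad\theta_k:=\min(1,n\lambda_k).
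\end{equation}

\paragraph{The dynamics of $W$.}
The Stiefel gradient is obtained from the Euclidean gradient $Z$ as $Z-\frac12W(W^\top Z+Z^\top W)$.
The loss is invariant under $W\mapsto WQ$ for $Q\in SO(p)$, so $W^\top Z$ is symmetric and this expression equals $(I-WW^\top)Z$.
Differentiating \eqref{eq:phi}, we get
\begin{equation}\label{eq:W}
  \begin{gathered}
  \dot W=(I-WW^\top)\big(W_*BW_*^\top W+N\big),\\
  B:=\sum_kka_kh_k\,\E[r^{k-2}uu^\top],\qquad N:=\sum_kh_k\nabla e_k .
  \end{gathered}
\end{equation}
Let $v$ be any unit eigenvector of $M$, with eigenvalue $\sigma^2$ and $\sigma\ge0$, and put $y=W_*v$.
Then
\[
  \tfrac12v^\top\dot Mv=y^\top\dot WW^\top y=v^\top(I-M)BMv+y^\top(I-WW^\top)NW^\top y .
\]
Since $|W^\top y|=\sigma$ and $|(I-WW^\top)y|=\sqrt{1-\sigma^2}$, we conclude that
\begin{equation}\label{eq:eig}
  \big|\tfrac12v^\top\dot Mv-\sigma^2(1-\sigma^2)\,v^\top Bv\big|\le\sigma\sqrt{1-\sigma^2}\,\|N\|.
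\end{equation}

\subsection{Training dynamics}

Set $\eta=\sqrt{d/n}\,(\log n)^{2p+4}$.
The condition $n\gtrsim d^{2m_0+s}$ gives $\eta=o(d^{1/2-m_0})$ as $d\to\infty$, uniformly in $n$.

\begin{proposition}\label{prop:scalar}
  There are constants $L>0$ and $\kappa\in(0,1)$ such that the following holds for large $d$.
  If $T\le n$ and $\rho>\eta$ on $[0,T]$, then for almost every $t\in[0,T]$,
  \begin{gather}
    -\eta\le\dot\rho\le L\rho,\label{eq:speed}\\
    \dot\rho\ge2\kappa\rho^{2m_0-1}(1-\rho^2)-\eta\sqrt{1-\rho^2}\qquad\text{if } t\ge1 .\label{eq:drift}
  \end{gather}
\end{proposition}

\begin{proof}
  \emph{The derivative.}
  As $\rho$ is a Lipschitz function of $W$, it is absolutely continuous in time.
  Fix a time $t\in(0,T)$ at which it is differentiable, and a unit vector $v$ with $M(t)v=\rho(t)^2v$.
  The nonnegative function $\tau\mapsto v^\top M(\tau)v-\rho(\tau)^2$ vanishes at $t$, so $2\rho\dot\rho=v^\top\dot Mv$ there.
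  Dividing \eqref{eq:eig} by $\rho$ gives
  \[
    \Big|\dot\rho-\sum_ka_kh_kJ_k\Big|\le\sqrt{1-\rho^2}\,\|N\|,\qquad
    J_k:=k\rho(1-\rho^2)\,\E\big[r^{k-2}\ang{u,v}^2\big].
  \]
  The coefficients $J_k$ satisfy
  \begin{equation}\label{eq:J}
    \tfrac kp\,\rho^{k-1}(1-\rho^2)\le J_k\le k(1-\rho^2).
  \end{equation}
  For $k\ge2$ this follows from $\rho\le r\le1$ and $\E\ang{u,v}^2=1/p$.
  The degree $k=1$ occurs only in case (S), where $r=\rho$ and $J_1=1-\rho^2$.

  \emph{The noise.}
  Substituting \eqref{eq:h}, we obtain
  \begin{equation}\label{eq:rho}
    \dot\rho=\sum_ka_k^2\bar\phi_kJ_k+R,\qquad|R|\le\eta\sqrt{1-\rho^2}.
  \end{equation}
  Indeed, by \eqref{eq:mass}, \eqref{eq:J} and Lemma~\ref{lem:noise}, $|R|$ is at most $\sqrt{1-\rho^2}$ times
  \[
    \sum_k\theta_k\eta_k\big(k|a_k|+|a_k|+\eta_k\big)
    \lesssim\sqrt{d/n}\sum_kk^{2p+2}\theta_k
    \lesssim\sqrt{d/n}\,(\log n)^{2p+3}=o(\eta).
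  \]
  Here we used $\theta_k\le1$ for $k\le\frac2\gamma\log n$, and $\theta_k\le e^{-\gamma k/2}$ for larger $k$.
  Every term of the sum in \eqref{eq:rho} is nonnegative, so $\dot\rho\ge-\eta$.

  \emph{The upper bound.}
  Since $I-M\succeq0$ has eigenvector $v$, we have $1-r^2=u^\top(I-M)u\ge(1-\rho^2)\ang{u,v}^2$.
  For $k\ge2$, the convexity of $x\mapsto x^{k/2}$ then gives
  \[
    J_k\le\rho\,\E\big[kr^{k-2}(1-r^2)\big]\le2\rho\,\E[1-r^k]\le2\rho .
  \]
  For $k=1$, we have $\phi_1=\rho$, and $\dot\rho\ge-\eta$ implies $\rho(\tau)\le\rho(t)+\eta(t-\tau)$ for $\tau\le t$.
  Hence $\bar\phi_1J_1\le\rho+\eta/\lambda_1$.
  As $\bar\phi_k\le1$, $\sum_ka_k^2\le\|g^*\|^2$ and $\eta<\rho$, equation \eqref{eq:rho} yields $\dot\rho\le L\rho$.

  \emph{The drift.}
  Let $t\ge1$.
  By the upper bound, $\rho(\tau)\ge e^{-L}\rho(t)$ for $\tau\in[t-1,t]$.
  Since $\phi_{m_0}\ge\rho^{m_0}$,
  \[
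    \bar\phi_{m_0}(t)\ge(1-e^{-\lambda_{m_0}})\,e^{-m_0L}\rho(t)^{m_0}.
  \]
  Keeping only the term $k=m_0$ in \eqref{eq:rho} and using \eqref{eq:J} proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq} and Corollary~\ref{cor:total}]
  Let $\rho_0=\rho(0)$ and $F(x)=\kappa x^{2m_0-1}\sqrt{1-x^2}$.
  By Lemma~\ref{lem:init} and $\eta=o(d^{1/2-m_0})$, for large $d$ we have
  \begin{equation}\label{eq:large}
    \|W(0)^\top W_*\|\le e^{-L}/4,\qquad \eta<\rho_0/2,\qquad F>\eta\ \text{ on }[\rho_0/2,1/2].
  \end{equation}
  Let $T_2$ be the first time at which $F(\rho(t))=\eta$ or $t=n$.
  On $[0,T_2]$ we have $F(\rho)\ge\eta$, hence $\rho>\eta$ and $1-\rho^2>\eta^2$.
  In particular, Proposition~\ref{prop:scalar} applies on this interval.

  \emph{Escape.}
  By \eqref{eq:speed} and \eqref{eq:large}, $\rho$ stays in $[\rho_0/2,1/4]$ up to time $\min(1,T_2)$, so $T_2>1$.
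  Combining \eqref{eq:drift} with $\eta\le F(\rho)$ gives
  \begin{equation}\label{eq:clean}
    \dot\rho\ge\kappa\rho^{2m_0-1}(1-\rho^2)\qquad\text{a.e.\ on }[1,T_2].
  \end{equation}
  Thus $\rho$ increases on $[1,T_2]$, and the time it spends there below $1/2$ is at most
  \[
    \frac4{3\kappa}\int_{\rho_0/2}^{1/2}x^{1-2m_0}\,dx\lesssim\log d+d^{m_0-1}=o(n).
  \]
  By this bound and \eqref{eq:large}, neither stopping condition can be met while $\rho\le1/2$.
  So $\rho(T_1)=1/2$ at some $T_1\in(1,T_2)$ with $T_1\lesssim\log d+d^{m_0-1}$.

  \emph{Convergence.}
  On $[T_1,T_2]$, \eqref{eq:clean} gives $\frac{d}{dt}(1-\rho^2)\le-c(1-\rho^2)$ with $c=2\kappa4^{-m_0}$.
  Therefore
  \begin{equation}\label{eq:decay}
    n^{-1}\le\eta^2\le1-\rho(T_1+t)^2\le e^{-ct},\qquad0\le t\le T_2-T_1 .
  \end{equation}
  This forces $T_2-T_1\le c^{-1}\log n$, and so $T_2<n$.
  Hence $F(\rho(T_2))=\eta$, which together with $\rho(T_2)\ge1/2$ gives $1-\rho(T_2)^2\lesssim\eta^2$.

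  \emph{The feature error measure.}
  For every unit vector $u$, we have $|M(0)u|\le1/4\le|M(T_1)u|$.
  So \eqref{eq:femM} and Lemma~\ref{lem:fem}(a) prove (i).
  Lemma~\ref{lem:fem}(b) with $x=e^{-ct}$ proves (ii), after decreasing $c$, and with $x=C\eta^2$ it proves (iii).
  In case (S), $|Mu|=\rho^2$ increases on $[1,T_2]$, so \eqref{eq:femM} proves (iv).
  The corollary follows from (iii) and \eqref{eq:oracle} with $K\asymp n^{1/(\alpha+p)}$.
\end{proof}

\subsection{Population dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
  Now $e_k$, $N$ and $R$ vanish, so Proposition~\ref{prop:scalar} holds with $\eta=0$, for all $d$ and $T$.
  Almost surely $\rho(0)>0$, and \eqref{eq:speed} then keeps $\rho\ge\rho(0)$ forever.
  Hence \eqref{eq:clean} holds on $[1,\infty)$.
  On the event of Lemma~\ref{lem:init}, the same integrations give the bound on $T_1$ and the upper bound in \eqref{eq:decay} for all $t\ge0$.
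  Lemma~\ref{lem:fem} then gives both claims on $\Delta$.

  It remains to prove monotonicity.
  Since $a_kh_k=a_k^2\bar\phi_k\ge0$, we have $B\succeq0$.
  At a fixed time, let $(v_i)$ be an orthonormal eigenbasis of $M$, with eigenvalues $\sigma_i^2$.
  By \eqref{eq:eig}, $v_i^\top\dot Mv_i\ge0$.
  Therefore
  \[
    \frac d{dt}\E|Mu|^k=k\,\E\big[|Mu|^{k-2}\ang{Mu,\dot Mu}\big]
    =k\sum_i\sigma_i^2\,\E\big[|Mu|^{k-2}\ang{u,v_i}^2\big]\,v_i^\top\dot Mv_i\ge0,
  \]
  where the cross terms, present only for $p\ge2$, vanish on reflecting $u$ in $v_i^\perp$.
  By \eqref{eq:femM}, $\caE(\delta,\epsilon^2;W(t))$ is nonincreasing, and so is its infimum over $\delta$.
\end{proof}

\end{document}
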